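\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\vt}{\vartheta}

\title{On Learning the Linear Quadratic Regulator from a Single Trajectory without a Stable Initial Policy}
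\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for model-free methods on the Linear Quadratic Regulator (LQR) usually require a stable initial policy or restarts of the system. We study when both can be dropped. The systems have nondegenerate Gaussian additive noise and constant or i.i.d.\ random coefficients with finite fourth moments. First, we show that fitted Q-iteration with occasional random inputs, run on one trajectory without prior knowledge, almost surely converges to the optimal policy and attains the optimal average cost of every such system that is mean-square stabilizable. Its cumulative optimality gap is $O(\sqrt T\log^4T)$ almost surely, and for constant coefficients the same bound holds for its regret. Second, we show that guarantees in expectation obey a sharp threshold. Let the coefficients be Gaussian, with known noise covariances and a mean that depends affinely on $k$ unknown parameters in a known compact set. If every candidate is stabilizable in the moment of order $2k+2$, then adding a model-based safeguard gives expected regret $O(\sqrt T\log^4T)$. For every order $q\in[2,2k+2)$, there is a finite family of scalar systems, each stabilizable in the moment of order $q$, on which the worst-case expected cost of every learner grows exponentially.
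\end{abstract}

\section{Introduction}
Reinforcement learning (RL) seeks a good policy using only observed transitions and costs. Model-free methods do so by fitting value functions or policies, and the Linear Quadratic Regulator (LQR) has become the standard problem for understanding them in continuous spaces. Jin, Schmitt and Wen \cite{JSW} analyzed policy iteration with TD-learning, the policy gradient method and the actor-critic algorithm on the noisy LQR. As in most of this literature, their methods start from a stable policy and use fresh samples or restarted trajectories.

An agent connected to an unknown plant has neither of these resources. It sees one trajectory, and the state may grow exponentially while it learns. One would therefore like to know whether the stable initial policy is only a convenience of the analysis or is really needed. We show that the answer depends on the guarantee. For almost sure guarantees, a basic model-free method needs no initial policy and no restarts. For the expected cost under multiplicative noise, the assumption cannot be removed by any method, and we determine exactly which order of moment stabilizability can replace it.

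\subsection{Related work}
Q-learning for the LQR goes back to \cite{BYB}, where a stable initial policy and persistent excitation are assumed. A stable initial policy is also assumed for the policy gradient method in \cite{FGKM} and for actor-critic methods in \cite{JSW,ZL,CDZ,JKL}. With such a policy, value based methods are known to achieve regret of order roughly $T^{2/3}$ \cite{ALS,KTR}, and a policy gradient method achieves order $\sqrt T$ up to logarithms \cite{CK}. The order $\sqrt T$ is optimal in the worst case \cite{SF}. The initial policy is avoided in \cite{PUS,ZB,MOG} by restarting the system, and in \cite{HD} for the stabilization of fully actuated systems. For additive noise, model-based methods can work on one trajectory without an initial policy \cite{Guo96,AS,CH,LAHA}, under controllability or prior bounds on the system.

For random coefficients, the theory with a known model is classical \cite{AKG,DK}. The dependence of stabilizability on the order of the moment is studied in \cite{RS}, and the policy gradient method from a stable policy in \cite{GMS}. The closest result to our first theorem is \cite{DMZ}, where a Q-learning recursion converges and stabilizes the system almost surely. That recursion observes a sample of the coefficient matrices at every step, so it does not have to explore. Our learner observes only states and scalar costs. Limits of adaptive stabilization are known for nonlinear systems \cite{Guo97} and for systems with hidden Markov jumps \cite{XG}, and a minimax adaptive controller for finitely many linear models is given in \cite{Ran}. We are not aware of an earlier threshold in terms of moments.

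Several of our tools are standard. Fitted Q-iteration is from \cite{EGW}, and our regression bound follows \cite{LW}. Geometric means of densities are used as in Chernoff's work on testing \cite{Che}. The safeguard uses exponential weights in the spirit of Blackwell approachability \cite{CBL}. Switching to a safe controller at large states is a common device, see for example \cite{LM}.

\subsection{Contribution}
Our first result, Theorem~\ref{thm:as}, concerns a model-free method whose only inputs are the two dimensions. It needs no controllability, and neither excitation nor boundedness of the iterates is assumed. While the state is large, the data may say little about part of the Q-function. We show that the remaining part can still be learned, that it suffices to stabilize the system, and that stability then reveals the rest.

Our second result, Corollary~\ref{cor:main}, concerns the expected regret for Gaussian coefficients with $k$ unknown parameters. With a known model, stabilizability of the second moment suffices. Without an initial policy, the order needed in the worst case is exactly
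\[
2k+2 .
\]
Thus each unknown parameter costs two moments. The simplest instance of the obstruction is
\begin{equation}\label{eq:example}
x_{t+1}=\sqrt3\,x_t+B_tu_t+\omega_t,\qquad B_t\sim N\big((1,\pm\sqrt2),I_2\big),\qquad \omega_t\sim N(0,1).
\end{equation}
If the sign is known, a linear policy contracts the second moment by the factor $3/4$. If it is unknown, then for every learner the second moment, averaged over the two signs, grows at least like $(3/e)^t$. The results are summarized in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|l|c|}
\hline
Given to the learner & Stabilizable moment & Cumulative gap $\cR_T$ & Theorem\\
\hline
Nothing & $2$ & $O(\sqrt T\log^4T)$ almost surely & \ref{thm:as}\\
\hline
A family with $k$ parameters & $q<2k+2$ & mean $e^{\Omega(T)}$ in the worst case & \ref{thm:lower}\\
\hline
A family with $k$ parameters & $2k+2$ & mean $O(\sqrt T\log^4T)$ & \ref{thm:safe}, \ref{thm:exp}\\
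\hline
A stable policy and its constants & $2$ & mean $O(\sqrt T\log^4T)$ & \ref{thm:exp}\\
\hline
\end{tabular}
\caption{Learning on one trajectory. The last three rows assume Gaussian coefficients.}\label{tab}
\end{table}

\subsection{Organization}
Section~\ref{sec:pre} describes the problem. Section~\ref{sec:fqi} analyzes fitted Q-iteration with errors that are small only on part of the state space. Section~\ref{sec:mf} proves the almost sure guarantee. Sections~\ref{sec:lower} and~\ref{sec:safe} prove the two sides of the threshold, and Section~\ref{sec:con} concludes.

\section{Preliminary}\label{sec:pre}
We consider the system and cost
\[
x_{t+1}=A_tx_t+B_tu_t+\omega_t,\qquad c_t=x_t^\top Sx_t+u_t^\top Ru_t,
\]
with $x_t\in\R^n$, $u_t\in\R^d$ and an arbitrary fixed $x_0$. Write $F_t=[A_t\;B_t]$, $z_t=(x_t,u_t)$ and $\Omega=\diag(S,R)$. Constant $F_t$ gives the system of \cite{JSW}.

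For a gain $K$, let $\Phi_t=(A_{t-1}+B_{t-1}K)\cdots(A_0+B_0K)$ and $\Phi_0=I$. We call $K$ \emph{$q$-stable} if $\sum_t\E\|\Phi_t\|^q<\infty$, and call the system \emph{$q$-stabilizable} if such a gain exists. For i.i.d.\ coefficients the terms of this series are submultiplicative, so they then decay geometrically, and $K$ is $q'$-stable for $q'<q$. \emph{Stable} means $2$-stable. For constant coefficients, all these notions say that $A+BK$ has spectral radius less than one.

\begin{assumption}\label{ass}
The matrices $S,R,D_\omega$ are positive definite. The $F_t$ are i.i.d.\ with $\E\|F_0\|^4<\infty$. The $\omega_t\sim N(0,D_\omega)$ are i.i.d.\ and independent of the $F_t$. The system is $2$-stabilizable.
\end{assumption}

This assumption is in force throughout. A \emph{learner} chooses $u_t$ from the observed states, controls and costs, possibly at random. Let $\cF_t$ be the history up to and including $u_t$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_p$ for the $L^p$ norm. The letters $C$ and $\kappa$ denote large and small positive constants. They may depend on the system and change from line to line, but do not depend on time.

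For a symmetric $P$, and a symmetric $\Theta$ partitioned according to $z=(x,u)$ with $\Theta_{22}\succ0$, define
\[
\cQ(P)=\Omega+\E[F_0^\top PF_0],\qquad K(\Theta)=-\Theta_{22}^{-1}\Theta_{21},\qquad V(\Theta)=\Theta_{11}-\Theta_{12}\Theta_{22}^{-1}\Theta_{21}.
\]
Then $x^\top V(\Theta)x=\min_uz^\top\Theta z$, with minimizer $u=K(\Theta)x$. The value iteration $P_0=0$, $P_{h+1}=V(\cQ(P_h))$ is increasing and is bounded by the cost matrix of any stable gain. Hence it converges to a fixed point $P^*$. Put $\Theta^*=\cQ(P^*)$. The optimal policy is $K^*=K(\Theta^*)$, and the optimal average cost is $J^*=\Tr[P^*D_\omega]$, see \cite{DK}.

Let $|x|_*^2=x^\top P^*x$. Completing the square gives
\begin{equation}\label{eq:bellman}
c_t+\E\big[|x_{t+1}|_*^2\,\big|\,\cF_t\big]=|x_t|_*^2+J^*+g_t,\qquad g_t=(u_t-K^*x_t)^\top\Theta^*_{22}(u_t-K^*x_t).
\end{equation}
We call $\cR_T=\sum_{t<T}g_t$ the \emph{cumulative gap}. The \emph{regret} is
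\begin{equation}\label{eq:regret}
\sum_{t<T}c_t-TJ^*=\cR_T+|x_0|_*^2-|x_T|_*^2+\sum_{t<T}\chi_t,\qquad \chi_t=|x_{t+1}|_*^2-\E\big[|x_{t+1}|_*^2\,\big|\,\cF_t\big].
\end{equation}
If $\E\cR_T<\infty$, then all terms are integrable by induction on \eqref{eq:bellman}. So the expected regret is always at most $\E\cR_T+|x_0|_*^2$.

\begin{lemma}\label{lem:basic}
There are $\rho,\rho_1\in(0,1)$, $p\in(2,4]$ and $a_0>0$ such that the following hold.
\begin{enumerate}
\item[(i)] $(1-\rho^h)P^*\preceq P_h\preceq P^*$ for all $h$.
\item[(ii)] If $|u_t-K^*x_t|\le a_0|x_t|+y$ with $y\ge0$, then $\E[|x_{t+1}|_*^p\mid\cF_t]^{1/p}\le\rho_1|x_t|_*+C(1+y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\rho$ with $S\succeq(1-\rho)P^*$. If $P_h\succeq(1-\rho^h)P^*$, then $\cQ(P_h)\succeq\rho^h\Omega+(1-\rho^h)\Theta^*$. Hence $P_{h+1}\succeq\rho^hS+(1-\rho^h)P^*\succeq(1-\rho^{h+1})P^*$, which proves (i).

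The variable $|(A_0+B_0K^*)x|_*$ has $L^2$ norm at most $\sqrt\rho\,|x|_*$ by the fixed point equation, and $L^4$ norm at most $C|x|_*$. By interpolation, its $L^p$ norm is at most $\rho'|x|_*$ for some $p>2$ and $\rho'<1$. Now apply Minkowski's inequality to $x_{t+1}=(A_t+B_tK^*)x_t+B_t(u_t-K^*x_t)+\omega_t$ and take $a_0$ small.
\end{proof}

\subsection{Reachable States}
Let $\cX_0=\{0\}$, and let $\cX_{i+1}$ consist of all $Fz$ with $z\in\cX_i\times\R^d$ and $F$ in the support of $F_0$. These sets increase. Their union $\cX$ is closed under scalar multiples, but for random coefficients it need not be a subspace. Define
\[
|M|_\cX=\sup\{|z^\top Mz|:z\in\cX\times\R^d,\ |z|\le1\},\qquad m=n(n+1)/2+1,
\]
and let $\Pi$ be the orthogonal projection onto $(\spn\cX)^\perp$.

\begin{lemma}\label{lem:reach}
If $M$ is symmetric and $z^\top Mz=0$ on $\cX_{m-1}\times\R^d$, then $|M|_\cX=0$. Moreover, $\sup_t\|\Pi x_t\|_p<\infty$ for every learner.
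\end{lemma}
\begin{proof}
Let $\mathcal I_i$ be the space of symmetric $n\times n$ matrices whose quadratic form vanishes on $\cX_i$. The form of $M$ vanishes on $\cX_i\times\R^d$ if and only if $M_{22}=0$ and $M_{11},M_{12}M_{21}\in\mathcal I_i$. Also, $P\in\mathcal I_{i+1}$ if and only if the form of $F^\top PF$ vanishes on $\cX_i\times\R^d$ for all $F$ in the support. Hence $\mathcal I_i$ determines $\mathcal I_{i+1}$. These spaces decrease and $\dim\mathcal I_0=m-1$, so they are constant from $i=m-1$ on. This proves the first claim.

Almost surely $\Pi B_t=0$ and $\Pi A_t=\Pi A_t\Pi$. Thus $\Pi x_t$ does not depend on the controls. Taking $u_t=K^*x_t$ and using Lemma~\ref{lem:basic}(ii) proves the second claim.
\end{proof}

\section{Fitted Q-Iteration}\label{sec:fqi}
Given a set $\mathcal D$ of observed transitions and a symmetric $P$, let $(\widehat\cQ(P),\hat\theta_0)$ minimize
\begin{equation}\label{eq:ls}
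\sum_{t\in\mathcal D}\left(\frac{z_t^\top\Theta z_t+\theta_0-c_t-x_{t+1}^\top Px_{t+1}}{1+|z_t|^2}\right)^2+\|\Theta\|_F^2+\theta_0^2
\end{equation}
over symmetric $\Theta$ and scalar $\theta_0$. This is a least-squares fit of normalized TD errors with the target $P$ frozen.

\begin{algo}[Fitted Q-iteration]\label{alg:fqi}
The input is a data set $\mathcal D$ and an integer $j\ge1$. Set $P^{(0)}=0$ and $K=0$. For $h=0,\dots,j-1$:
\begin{enumerate}
\item Compute $\Theta^{(h)}=\widehat\cQ(P^{(h)})$.
\item Leave the loop unless $\Theta^{(h)}_{22}\succ0$ and $\|K(\Theta^{(h)})\|+\|V(\Theta^{(h)})\|\le j^{1/20}$.
\item Set $K=K(\Theta^{(h)})$ and $P^{(h+1)}=V(\Theta^{(h)})$.
\end{enumerate}
Return $K$.
\end{algo}

The next lemma shows that errors outside $\cX$ do not spoil the policy on $\spn\cX$.

\begin{lemma}\label{lem:fqi}
Let $\cY$ be $\cX$ or $\R^n$, and let $\epsilon\le1/2$. Suppose that every computed $\Theta^{(h)}$ satisfies
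\[
\big|z^\top\big(\Theta^{(h)}-\cQ(P^{(h)})\big)z\big|\le\epsilon\,z^\top\Omega z\qquad\text{for all }z\in\cY\times\R^d .
\]
Then $\Theta^{(h)}_{22}\succeq R/2$, we have $0\le x^\top V(\Theta^{(h)})x\le2|x|_*^2$ on $\cY$, and
\[
|(K(\Theta^{(h)})-K^*)x|\le C(\epsilon+\rho^h)|x|\qquad\text{for all }x\in\spn\cY .
\]
\end{lemma}
\begin{proof}
Suppose that, as quadratic forms on $\cY$, $P^{(h)}$ lies between $(1-\epsilon)P_h$ and $(1+\epsilon)P_h$. This holds for $h=0$. Since $F_0z\in\cY$ almost surely for $z\in\cY\times\R^d$, the form of $\Theta^{(h)}$ lies between those of $(1\pm\epsilon)\cQ(P_h)$ on that set. Taking $x=0$ gives $\Theta_{22}^{(h)}\succeq R/2$. Minimizing over $u$ continues the induction and gives the second claim.

Let $M=\Theta^{(h)}-\Theta^*$. Lemma~\ref{lem:basic}(i) now gives $|z^\top Mz|\le C(\epsilon+\rho^h)|z|^2$ on $\cY\times\R^d$. Using $z=(0,u)$ and $z=(x,\pm u)$, we bound $\|M_{22}\|$ and $|M_{21}x|$ by $C(\epsilon+\rho^h)$ for unit vectors $x\in\cY$. The identity
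\[
K(\Theta^{(h)})-K^*=-(\Theta^{(h)}_{22})^{-1}(M_{21}+M_{22}K^*)
\]
proves the last claim on $\cY$. It extends to $\spn\cY$ through a fixed basis contained in $\cY$.
\end{proof}

We also record the error of the regression. Regard $\psi_t=(z_tz_t^\top,1)/(1+|z_t|^2)$ as a Euclidean vector, so that $|\psi_t|\le1$. Put
\[
\Lambda=I+\sum_{t\in\mathcal D}\psi_t\psi_t^\top,\qquad W_t=\frac{x_{t+1}x_{t+1}^\top-\E[x_{t+1}x_{t+1}^\top\mid\cF_t]}{1+|z_t|^2}.
\]
The exact regression coefficient is $w(P)=(\cQ(P),\Tr[PD_\omega])$. The minimizer of \eqref{eq:ls} differs from it by
\begin{equation}\label{eq:err}
\Delta(P)=\Lambda^{-1}\Big(\sum_{t\in\mathcal D}\psi_t\Tr[PW_t]-w(P)\Big).
\end{equation}

\section{The Model-free Method}\label{sec:mf}
We now run fitted Q-iteration along one trajectory. The episodes only divide the time axis, and the state is never reset.

\begin{algo}[Learning on one trajectory]\label{alg:main}
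Episode $j=1,2,\dots$ starts at a time $t_j$ and consists of the following.
\begin{enumerate}
\item Compute $K_j$ by Algorithm~\ref{alg:fqi} from all earlier transitions and the integer $j$.
\item For $m$ steps apply $u_t=\sigma_j\eta_t$, where $\sigma_j=(1+|x_{t_j}|^2)^{1/2}$ and the $\eta_t\sim N(0,I_d)$ are independent.
\item For $j$ steps apply $u_t=K_jx_t$.
\end{enumerate}
\end{algo}

We refer to the steps in 2 and 3 as probing steps and greedy steps. Let $\cG_j$ be the history up to and including $x_{t_j}$, and let $\psi^{(j)}$ be the feature of the last probing step of episode $j$. The first lemma shows that probing excites the reachable part at a rate independent of the size of the state.

\begin{lemma}\label{lem:pe}
For all $j$ and all $\Delta=(M,b)$ with $M$ symmetric,
\[
\E\big[\langle\psi^{(j)},\Delta\rangle^2\,\big|\,\cG_j\big]\ge\kappa\big(|M|_\cX^2+\sigma_j^{-8}|\Delta|^2\big).
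\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_j$, let $z$ be the last probing pair, and denote the left side by $v^2$. Let $\E'$ be the expectation given $\cG_j$ and the first $m-1$ coefficient matrices of the episode. Under $\E'$, the vector $y=z/\sigma$ is Gaussian. Its covariance $\Sigma$ satisfies
\begin{equation}\label{eq:cov}
\Sigma\succeq GG^\top,\qquad \Sigma\succeq\sigma^{-2}\diag(D_\omega,I_d),
\end{equation}
where $G$ maps the $m$ probing inputs to their contribution to $z$. The second inequality comes from the last disturbance and the last input. Since $|x_{t_j}|\le\sigma$ and $\sigma\ge1$, we have $\E'(1+|y|^2)^2\le\Xi$, where $\Xi$ is a finite function of the coefficient matrices alone.

Let $f=y^\top My+b/\sigma^2$, so that $|\langle\psi^{(j)},\Delta\rangle|\ge|f|/(1+|y|^2)$. A polynomial of degree at most two in Gaussian variables satisfies $\|f\|_4\le3\|f\|_2$ \cite[Theorem 5.10]{Jan}, and hence $\|f\|_2\le9\|f\|_1$ by H\"older's inequality. The variance of $f$ is at least $2\Tr[M\Sigma M\Sigma]$. By the Cauchy--Schwarz inequality,
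\[
\E'\langle\psi^{(j)},\Delta\rangle^2\ge\frac{(\E'|f|)^2}{\Xi}\ge\frac{2\Tr[M\Sigma M\Sigma]}{81\,\Xi}.
\]
The trace is monotone in $\Sigma\succeq0$. The first inequality in \eqref{eq:cov} therefore bounds $v^2$ below by a multiple of $\E[\|G^\top MG\|_F^2/\Xi]$, which is a fixed quadratic form in $M$. If this form vanishes at $M$, then $G^\top MG=0$ almost surely, and by continuity for all coefficients in the support. Then $|M|_\cX=0$ by Lemma~\ref{lem:reach}. In finite dimension this implies $|M|_\cX\le Cv$.

The second inequality in \eqref{eq:cov} gives $\|M\|_F\le C\sigma^2v$. Finally, $\E[1+|z|^2\mid\cG_j]\le C\sigma^2$, so the triangle and Jensen inequalities give $v\ge\kappa|b|/\sigma^2-\|M\|$. Hence $|b|\le C\sigma^4v$.
\end{proof}

Let $M_j(P)=\widehat\cQ(P)-\cQ(P)$ be the regression error in episode $j$, and put $n_j=\sum_{i<j}\sigma_i^{-8}$.

\begin{lemma}\label{lem:reg}
Almost surely, uniformly in $P$,
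\begin{equation}\label{eq:reg1}
\|M_j(P)\|=O(\log j)(1+\|P\|),\qquad |M_j(P)|_\cX=O(j^{-1/5})(1+\|P\|).
\end{equation}
Almost surely on the event $n_j/\sqrt{j\log j}\to\infty$, we also have
\begin{equation}\label{eq:reg2}
\|M_j(P)\|=O(n_j^{-1/2}\log j)(1+\|P\|).
\end{equation}
\end{lemma}
\begin{proof}
Let $e_t$ be a fixed entry of $W_t$. Given $\cF_t$, it has mean zero and variance at most $C$. Set $\Lambda_t=I+\sum_{s<t}\psi_s\psi_s^\top$, $\xi_t=\sum_{s<t}\psi_se_s$ and $U_t=\xi_t^\top\Lambda_t^{-1}\xi_t$. Then
\[
\E[U_{t+1}\mid\cF_t]\le U_t+C\psi_t^\top\Lambda_{t+1}^{-1}\psi_t,\qquad \sum_{t<T}\psi_t^\top\Lambda_{t+1}^{-1}\psi_t\le\log\det\Lambda_T\le C\log(1+T).
\]
Optional stopping gives $\PP(\max_{t\le T}U_t>y)\le C\log(1+T)/y$. Taking $T=\lceil\exp(2^i)\rceil$ and $y=4^i$, the Borel--Cantelli lemma yields $U_t=O(\log^2t)$ almost surely. Since $t_j=O(j^2)$, the error \eqref{eq:err} in episode $j$ satisfies
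\begin{equation}\label{eq:selfnorm}
|\Delta(P)|^2\le\Delta(P)^\top\Lambda_{t_j}\Delta(P)=O(\log^2j)(1+\|P\|)^2
\end{equation}
uniformly in $P$. This is the first bound.

The entries of $\sum_{i<j}(\psi^{(i)}\psi^{(i)\top}-\E[\psi^{(i)}\psi^{(i)\top}\mid\cG_i])$ are martingales with bounded increments. By Azuma's inequality they are $O(\sqrt{j\log j})$ almost surely. Lemma~\ref{lem:pe} thus gives, for all $\Delta=(M,b)$,
\[
\kappa\big((j-1)|M|_\cX^2+n_j|\Delta|^2\big)\le\Delta^\top\Lambda_{t_j}\Delta+O(\sqrt{j\log j})|\Delta|^2 .
\]
The other two bounds follow from this and \eqref{eq:selfnorm}.
\end{proof}

Next we show that accuracy on the reachable part controls the state.

\begin{lemma}\label{lem:mom}
Fix $j_0$ and a deterministic nondecreasing sequence $b_j\ge1$. For $j\ge j_0$, let $E_j$ be the event that
\begin{equation}\label{eq:good}
|(K_i-K^*)x|\le a_0|x|+b_i|\Pi x|\qquad\text{for all }x
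\end{equation}
holds for $j_0\le i\le j$. Then $\|1_{E_j}x_t\|_p\le Cb_j$ for $t_j\le t\le t_{j+1}$, where $C$ may depend on $j_0$. The same bound holds for $z_t$ at the probing steps.
\end{lemma}
\begin{proof}
The events $E_j$ decrease and $E_j\in\cG_j$. During probing, the $L^p$ norms of $1_{E_j}z_t$ and $1_{E_j}x_{t+1}$ are at most $C\|1_{E_j}\sigma_j\|_p$. During the greedy steps, Lemmas~\ref{lem:basic}(ii) and~\ref{lem:reach} give
\[
\big\|1_{E_j}|x_{t+1}|_*\big\|_p\le\rho_1\big\|1_{E_j}|x_t|_*\big\|_p+Cb_j .
\]
Hence $\|1_{E_{j+1}}\sigma_{j+1}\|_p\le C\rho_1^j\|1_{E_j}\sigma_j\|_p+Cb_j$. All these norms are finite because $\|K_i\|\le i^{1/20}$. Since $C\rho_1^j\le1/2$ for large $j$, the claim follows by induction.
\end{proof}

If \eqref{eq:good} holds almost surely for all large $i$, then $\PP(\bigcap_jE_j)\to1$ as $j_0\to\infty$. In that case a series of nonnegative finite variables $X_j$ converges almost surely whenever $\sum_{j\ge j_0}\E[1_{E_j}X_j]<\infty$ for every $j_0$. We apply Lemma~\ref{lem:mom} in this way.

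\begin{theorem}\label{thm:as}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:main} satisfies almost surely
\[
\|K_j-K^*\|=O\Big(\frac{\log j}{\sqrt j}\Big),\qquad \cR_T=O(\sqrt T\log^4T),\qquad \frac1T\sum_{t<T}c_t\to J^* .
\]
If the coefficients are constant, then also $\sum_{t<T}c_t-TJ^*\le O(\sqrt T\log^4T)$ almost surely. The implied constants are random.
\end{theorem}
\begin{proof}
All statements below hold almost surely.

\emph{Step 1: the reachable part.} Every target in episode $j$ has $\|P^{(h)}\|\le j^{1/20}$. By \eqref{eq:reg1}, Lemma~\ref{lem:fqi} applies for large $j$ with $\cY=\cX$ and $\epsilon=O(j^{-3/20})$. In particular $\Theta^{(h)}_{22}\succeq R/2$, and the first bound in \eqref{eq:reg1} gives
\[
\|K(\Theta^{(h)})\|+\|V(\Theta^{(h)})\|=O(\log^2j)(1+\|P^{(h)}\|)^2 .
\]
For each fixed $h$, the left side is therefore bounded by a power of $\log j$. So the number of iterations that Algorithm~\ref{alg:fqi} completes tends to infinity with $j$. Lemma~\ref{lem:fqi} yields $\|(K_j-K^*)(I-\Pi)\|\to0$.

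\emph{Step 2: the remaining part.} Now \eqref{eq:good} holds for all large $j$ with $b_j=j^{1/20}+\|K^*\|$. By Lemma~\ref{lem:mom}, $\sum_j\sigma_j^2/j^{1.11}<\infty$, and so $\sum_{i\le j}\sigma_i^2=O(j^{1.11})$. Jensen's inequality gives
\[
n_j\ge(j-1)^5\Big(\sum_{i<j}\sigma_i^2\Big)^{-4},\qquad\text{hence}\qquad n_j^{-1}=O(j^{-0.56}).
\]
Thus \eqref{eq:reg2} holds, and Lemma~\ref{lem:fqi} applies with $\cY=\R^n$ and $\epsilon\to0$. For large $j$ it follows that all targets have norm at most $2\|P^*\|$ and that the loop is never left early. Therefore $K_j\to K^*$.

\emph{Step 3: the rate.} If $\|K_j-K^*\|\le a_0$, then Lemma~\ref{lem:basic}(ii) gives $\E[\sigma_{j+1}\mid\cG_j]\le C\rho_1^j\sigma_j+C$. By Step 2, $\rho_1^j\sigma_j\to0$. Jensen's inequality then gives $\E[\sigma_{j+1}^{-8}\mid\cG_j]\ge\kappa$ for all large $j$, and Azuma's inequality gives $\liminf n_j/j>0$. Since the targets are bounded, \eqref{eq:reg2} and Lemma~\ref{lem:fqi} prove the bound on $\|K_j-K^*\|$.

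\emph{Step 4: the cost.} Apply Lemma~\ref{lem:mom} with $b_j=1$. It bounds $\|1_{E_j}z_t\|_p$ by a constant throughout episode $j$. Let $X_j$ be the sum of $|z_t|^2$ over the probing steps of this episode, plus its average over the greedy steps. Then $\sum_{j\ge2}X_j/(j\log^2j)<\infty$, so $\sum_{i\le j}X_i=O(j\log^2j)$. By Step 3, episode $j$ contributes $O(\log^2j)X_j$ to the cumulative gap. Only $O(\sqrt T)$ episodes start before time $T$, which proves the bound on $\cR_T$.

In the same way,
\[
\sum_{t\ge1}\frac{1+|z_t|^p}{t^{p/2}}<\infty,\qquad\sum_{t\ge2}\frac{1+|z_t|^2}{t\log^2t}<\infty .
\]
The first series shows that $|x_T|^2=o(T)$. We use the martingale strong law \cite[Theorem 2.18]{HH}: if $1\le s\le2$, $d_t\uparrow\infty$ and $\sum_t\E[|\chi_t|^s\mid\cF_t]/d_t^s<\infty$, then $\sum_{t<T}\chi_t=o(d_T)$. We have $\E[|\chi_t|^{p/2}\mid\cF_t]\le C(1+|z_t|^p)$, so the martingale in \eqref{eq:regret} is $o(T)$. For constant coefficients, $\E[\chi_t^2\mid\cF_t]\le C(1+|z_t|^2)$, so it is $o(\sqrt T\log T)$. The remaining claims follow from \eqref{eq:regret}.
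\end{proof}

\section{The Lower Bound for the Expected Cost}\label{sec:lower}
The objective of the LQR is an expectation, so it is natural to ask for Theorem~\ref{thm:as} in expectation. We show that this is impossible, even for learners that know almost the whole model.

\begin{definition}\label{def:family}
A \emph{Gaussian family with $k\ge1$ parameters} consists of the systems
\[
F_t=F(\vt)+N_t,\qquad\vt\in\cP,
\]
where $F(\cdot)$ is an affine map on $\R^k$, the set $\cP\subset\R^k$ is compact, and the $N_t$ are i.i.d.\ centered Gaussian matrices, possibly degenerate or zero. The law of $N_t$ and the matrices $S,R,D_\omega$ are common to all members. The learner knows everything except $\vt$.
\end{definition}

In such a family, $x_{t+1}$ has conditional law $N(F(\vt)z_t,\Sigma(z_t))$, where $\Sigma(z)=D_\omega+\E[N_0zz^\top N_0^\top]$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$ and $2\le q<2k+2$. There are constants $\kappa>0$, $\lambda>1$ and a Gaussian family with $k$ parameters, $n=1$, $d=k+1$ and $|\cP|=2k$, such that every member is $q$-stabilizable and every learner satisfies
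\[
\max_{\vt\in\cP}\E_\vt[x_t^2]\ge\kappa\lambda^t\qquad\text{for all }t\ge1 .
\]
\end{theorem}
\begin{proof}
Let $a,\delta>0$, and take $S=D_\omega=1$, $R=I$ and
\[
A_t=a,\qquad B_t\sim N(\mu_\vt,I_{k+1}),\qquad \mu_\vt=(\delta,\vt),\qquad\cP=\{\pm\delta\sqrt{2k}\,e_i:1\le i\le k\},
\]
where the $e_i$ are the coordinate vectors. Write $u=(v,v')\in\R\times\R^k$ and $s^2=1+|u|^2$. The transition density $f_\vt(y\mid x,u)$ is normal with mean $ax+\delta v+\vt^\top v'$ and variance $s^2$.

Over $\cP$, the quantity $\vt^\top v'$ has mean zero and mean square $2\delta^2|v'|^2$. Hence the geometric mean $\bar f=\prod_{\vt\in\cP} f_\vt^{1/(2k)}$ is the density of $N(ax+\delta v,s^2)$ multiplied by $\exp(-\delta^2|v'|^2/s^2)$. By the Cauchy--Schwarz inequality,
\[
a^2x^2\le\big(1+\delta^2v^2/s^2\big)\big((ax+\delta v)^2+s^2\big)\le e^{\delta^2v^2/s^2}\big((ax+\delta v)^2+s^2\big).
\]
Since $v^2+|v'|^2\le s^2$ and $s\ge1$, we obtain for every control $u$
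\begin{equation}\label{eq:onestep}
\int y^2\bar f(y\mid x,u)\,dy=e^{-\delta^2|v'|^2/s^2}\big((ax+\delta v)^2+s^2\big)\ge e^{-\delta^2}\max\{a^2x^2,1\}.
\end{equation}

The rules by which the learner chooses its controls are the same for all $\vt$. With respect to the measure formed by these rules and Lebesgue measure on the states, the trajectory has density $\prod_{i<t}f_\vt(x_{i+1}\mid x_i,u_i)$. The arithmetic mean of these densities over $\cP$ is at least their geometric mean $\prod_{i<t}\bar f(x_{i+1}\mid x_i,u_i)$. Integrating $x_t^2$ backwards with \eqref{eq:onestep} gives
\begin{equation}\label{eq:growth}
\frac1{2k}\sum_{\vt\in\cP}\E_\vt[x_t^2]\ge e^{-\delta^2}\big(a^2e^{-\delta^2}\big)^{t-1}.
\end{equation}

It remains to choose $a$ and $\delta$. Since $q<2k+2$, there is an $\alpha$ with
\[
\frac12<\alpha<\frac{2k+1}{2(q-1)} .
\]
Put $a=e^{\alpha\delta^2}$, so that $\lambda=a^2e^{-\delta^2}>1$. For the member $\vt$, take $K=-a\mu_\vt^\top/(q-1)$. Then $A_0+B_0K$ has the law of $a(1-X)$, where
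\[
X=\frac{|\mu_\vt|^2+|\mu_\vt|\,\xi}{q-1},\qquad\xi\sim N(0,1),\qquad|\mu_\vt|^2=(2k+1)\delta^2 .
\]
We have $|1-X|^q=1-qX+\frac12q(q-1)X^2+O(|X|^3+|X|^{q+1})$ uniformly in $X$. As $\delta\to0$, it follows that
\[
\E|A_0+B_0K|^q=1+q\delta^2\Big(\alpha-\frac{2k+1}{2(q-1)}\Big)+O(\delta^3).
\]
This is less than one for small $\delta$, so $K$ is $q$-stable.
\end{proof}

\begin{remark}
Example \eqref{eq:example} is the case $k=1$, $\delta=1$, $a=\sqrt3$ of \eqref{eq:growth}. There the gain $K=-a\mu_\vt^\top/4$ gives $\E(A_0+B_0K)^2=3/4$. Theorem~\ref{thm:as} applies to every member of these families, so the growth is caused by rare trajectories that keep the candidates indistinguishable. The theorem also applies to the discounted cost used in \cite{JSW}. For a discount factor $\gamma\in[1/\lambda,1)$, every learner has infinite expected discounted cost on some member.
\end{remark}

\section{The Safeguarded Algorithm}\label{sec:safe}
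We now prove that the order $2k+2$ suffices. We first construct an adaptive controller that can take the place of a stable initial policy.

\begin{definition}
A \emph{safeguard} for a system consists of a radius $r\ge1$ and a control rule for $L$ consecutive steps such that, from every initial state $x_0$,
\[
\E|x_L|^2\le\frac{|x_0|^2+r^2}4,\qquad\E\sum_{t<L}|z_t|^2\le C(1+|x_0|^2).
\]
\end{definition}

A stable gain gives a safeguard with suitable $L$ and $r$. Until the end of the proof of Theorem~\ref{thm:safe}, we fix a Gaussian family with $k$ parameters whose members are all $q$-stabilizable, where $q=2k+2$. Constants depend on the family, but not on the true parameter $\vt^*$ or on $x_0$.

\begin{lemma}\label{lem:norm}
There is a $\rho_2<1$ with the following property. Each $\vt\in\cP$ has a gain $K_\vt$ and a norm $|\cdot|_\vt$ such that $\|K_\vt\|\le C$, $|x|\le|x|_\vt\le C|x|$, and
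\[
\big(\E_\vt|(A_0+B_0K_\vt)x|_\vt^q\big)^{1/q}\le\rho_2|x|_\vt .
\]
\end{lemma}
\begin{proof}
Fix $\vt$, take a $q$-stable gain $K_\vt$, and set $|x|_\vt^q=\sum_{t\ge0}\E_\vt|\Phi_tx|^q$. This defines a norm, and $\E_\vt|(A_0+B_0K_\vt)x|_\vt^q=|x|_\vt^q-|x|^q$. So the inequality holds with some factor less than one. By Minkowski's inequality, the same gain and norm work in a neighborhood of $\vt$ with a slightly larger factor. Finitely many such neighborhoods cover $\cP$.
\end{proof}

For $\varepsilon>0$, put $s_t^2=1+|z_t|^2$ and $\Gamma_t=\Sigma(z_t)+\varepsilon^2s_t^2I$. Define the observable loss
\[
\ell_t(\vt)=\tfrac12\big(x_{t+1}-F(\vt)z_t\big)^\top\Gamma_t^{-1}\big(x_{t+1}-F(\vt)z_t\big),\qquad\vt\in\R^k .
\]
It is a convex quadratic function of $\vt$. For the analysis, let $Y_t(\vt)=\exp(\ell_t(\vt^*)-\ell_t(\vt))$. The next lemma says that weighting by $Y_t(\vt)$ makes the true system behave like the candidate $\vt$.

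\begin{lemma}\label{lem:tilt}
For every $\vt\in\R^k$ we have $\E[Y_t(\vt)\mid\cF_t]\le1$. Moreover, there are $\varepsilon>0$, an integer $H$ and a constant $C_1$ such that, if $\vt\in\cP$ and $u_t=K_\vt x_t$ for $t<H$, then
\[
\E\Big[|x_H|^q\prod_{t<H}Y_t(\vt)\Big]^{1/q}\le\frac{|x_0|}8+C_1 .
\]
\end{lemma}
\begin{proof}
Let $e_t=x_{t+1}-F(\vt^*)z_t$ and $d_t=(F(\vt)-F(\vt^*))z_t$. Then
\begin{equation}\label{eq:Y}
\log Y_t(\vt)=d_t^\top\Gamma_t^{-1}e_t-\tfrac12d_t^\top\Gamma_t^{-1}d_t .
\end{equation}
Put $v_t=\varepsilon^2s_t^2\Gamma_t^{-1}d_t$. Weighting the Gaussian vector $e_t$ by $Y_t(\vt)$ shifts its mean by $\Sigma(z_t)\Gamma_t^{-1}d_t=d_t-v_t$. Completing the square gives, for every function $f\ge0$,
\[
\E[Y_t(\vt)f(x_{t+1})\mid\cF_t]=\exp\Big(-\frac{|v_t|^2}{2\varepsilon^2s_t^2}\Big)\,\E\big[f(F(\vt)z_t+e_t-v_t)\,\big|\,\cF_t\big].
\]
Taking $f=1$ proves the first claim.

The vector $F(\vt)z_t+e_t$ has the conditional law of the next state of the system $\vt$. For $u_t=K_\vt x_t$, Lemma~\ref{lem:norm} and Minkowski's inequality therefore give
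\begin{align*}
\E\big[Y_t(\vt)|x_{t+1}|_\vt^q\,\big|\,\cF_t\big]^{1/q}
&\le\exp\Big(-\frac{|v_t|^2}{2q\varepsilon^2s_t^2}\Big)\big(\rho_2|x_t|_\vt+C+C|v_t|\big)\\
&\le\rho_2|x_t|_\vt+C+C\sqrt q\,\varepsilon s_t ,
\end{align*}
with $C$ independent of $\varepsilon$. Since $s_t\le C(1+|x_t|_\vt)$, we can fix $\varepsilon$ so that the right side is at most $\rho_3|x_t|_\vt+C$ with $\rho_3<1$.

Let $a_t=\E[|x_t|_\vt^q\prod_{i<t}Y_i(\vt)]^{1/q}$. The weights $\prod_{i<t}Y_i(\vt)$ have mean at most one, so Minkowski's inequality gives $a_{t+1}\le\rho_3a_t+C$. Hence $a_H\le C\rho_3^H|x_0|+C_1$, and we take $H$ large.
\end{proof}

We fix $\varepsilon$ and $H$ as in this lemma. The controller below keeps exponential weights on the candidates. It follows a candidate that is central for these weights, which need not be the most likely one.

\begin{algo}[The safeguard]\label{alg:safe}
The input is a finite set $\cN\subset\cP$, a rate $\beta\in(0,1]$ and a number of blocks $i_*$. For $i=0,\dots,i_*-1$:
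\begin{enumerate}
\item Form the distribution $\pi_i(\vt)\propto\exp(-\beta\sum_{t<iH}\ell_t(\vt))$ on $\cN$. Let $\bar\vt_i$ be its mean and $\Upsilon_i$ its covariance matrix.
\item Choose $\vt_i\in\cN$ minimizing $(\vt-\bar\vt_i)^\top\Upsilon_i^+(\vt-\bar\vt_i)$, where $\Upsilon_i^+$ is the pseudoinverse.
\item Apply $u_t=K_{\vt_i}x_t$ for $H$ steps.
\end{enumerate}
\end{algo}

The number of parameters enters through the following inequality.

\begin{lemma}\label{lem:central}
Let $\vt_i'=\bar\vt_i-(\vt_i-\bar\vt_i)/k$. Every convex quadratic function $\ell$ on $\R^k$ satisfies
\[
\sum_{\vt\in\cN}\pi_i(\vt)\ell(\vt)\ge\frac{\ell(\vt_i)+k\,\ell(\vt_i')}{k+1}.
\]
\end{lemma}
\begin{proof}
The $\pi_i$-mean of the quantity minimized in step 2 is the rank of $\Upsilon_i$, which is at most $k$. All weights are positive, so $y=\vt_i-\bar\vt_i$ lies in the range of $\Upsilon_i$. Hence $yy^\top\preceq k\Upsilon_i$. Let $G\succeq0$ be the Hessian of $\ell$. The left side equals $\ell(\bar\vt_i)+\frac12\Tr[G\Upsilon_i]$, and the right side equals $\ell(\bar\vt_i)+y^\top Gy/(2k)$.
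\end{proof}

\begin{theorem}\label{thm:safe}
Suppose that every member of a Gaussian family with $k$ parameters is $(2k+2)$-stabilizable. Then there are $\cN$, $\beta$, $i_*$ and $r$, depending only on the family, for which Algorithm~\ref{alg:safe} is a safeguard for every member.
\end{theorem}
\begin{proof}
We choose first $\beta$, then $\cN$, and finally $i_*$ and $r$. Define
\[
Z_i(\vt)=\prod_{t=iH}^{(i+1)H-1}Y_t(\vt),\qquad\Psi_i=\Big(\frac1{|\cN|}\sum_{\vt\in\cN}\prod_{t<iH}Y_t(\vt)^\beta\Big)^{1/\beta},
\]
and write $\E_i=\E[\,\cdot\mid\cF_{iH}]$. Then $\Psi_0=1$ and $\Psi_{i+1}/\Psi_i=(\sum_\vt\pi_i(\vt)Z_i(\vt)^\beta)^{1/\beta}$. Since $\beta\le1$, this ratio is at most $\sum_\vt\pi_i(\vt)Z_i(\vt)$. Lemma~\ref{lem:tilt} gives $\E\Psi_i\le1$.

\emph{Step 1: one block.} In the notation of \eqref{eq:Y}, the vectors $w_t=\Sigma(z_t)^{-1/2}e_t$ are standard Gaussian and independent of $\cF_t$, and
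\begin{equation}\label{eq:bounded}
|\Gamma_t^{-1/2}e_t|\le|w_t|,\qquad|\Gamma_t^{-1/2}d_t|\le C_2|\vt-\vt^*| .
\end{equation}
All points of $\cN\cup\{\vt_i'\}$ lie within twice the diameter of $\cP$ from $\vt^*$. At these points we therefore have
\[
|\log Z_i(\vt)|\le U_i:=C\sum_{t=iH}^{(i+1)H-1}(1+|w_t|).
\]
Hoeffding's lemma for the distribution $\pi_i$, followed by Lemma~\ref{lem:central} for the convex quadratic $-\log Z_i$, gives
\[
\frac{\Psi_{i+1}}{\Psi_i}\le\exp\Big(\sum_\vt\pi_i(\vt)\log Z_i(\vt)+\frac{\beta U_i^2}2\Big)\le Z_i(\vt_i)^{\frac1{k+1}}\Big(Z_i(\vt_i')e^{\beta U_i^2}\Big)^{\frac k{k+1}} .
\]
The points $\vt_i$ and $\vt_i'$ are known at the start of the block. Hence $\E_iZ_i(\vt_i')\le1$, and
\[
\E_i\big[Z_i(\vt_i')e^{\beta U_i^2}\big]\le1+\E\big[e^{U_0}(e^{\beta U_0^2}-1)\big].
\]
The variable $U_0$ has Gaussian tails. By dominated convergence, we can fix $\beta$, independently of $\cN$, so that the right side is at most $2$.

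We now apply H\"older's inequality with exponents $k+1$ and $(k+1)/k$. This is where the moment of order $2(k+1)$ appears. Together with Lemma~\ref{lem:tilt}, it yields
\[
\E_i\Big[\frac{\Psi_{i+1}}{\Psi_i}|x_{(i+1)H}|^2\Big]\le2\,\E_i\big[Z_i(\vt_i)|x_{(i+1)H}|^{2k+2}\big]^{\frac1{k+1}}\le\frac{|x_{iH}|^2}{16}+4C_1^2 .
\]
Multiplying by $\Psi_i$ and iterating, we obtain
\begin{equation}\label{eq:weighted}
\E\big[\Psi_i|x_{iH}|^2\big]\le16^{-i}|x_0|^2+5C_1^2 .
\end{equation}

\emph{Step 2: removing the weight.} Let $\cN$ be a $\zeta$-net of $\cP$, and put $b=C_2\zeta$, where $\zeta$ is so small that $Hb^2\le1$. Take $\vt^\circ\in\cN$ within distance $\zeta$ of $\vt^*$, and let $X_i=\sum_{t<iH}\log Y_t(\vt^\circ)$. Then $\Psi_i\ge|\cN|^{-1/\beta}e^{X_i}$.

By \eqref{eq:Y} and \eqref{eq:bounded}, $X_i$ is a martingale term minus a term that is at most $i/2$. The martingale term has $iH$ conditionally Gaussian increments, each of variance at most $b^2$. Therefore
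\[
\PP(X_i<-i)\le\exp\Big(-\frac{i}{8Hb^2}\Big).
\]
The gains are uniformly bounded, so $(\E|x_{iH}|^4)^{1/2}\le C_3^i(1+|x_0|^2)$, with $C_3$ independent of $\cN$. Decrease $\zeta$ until $C_3\exp(-1/(16Hb^2))\le1/2$. Using \eqref{eq:weighted} on the event $X_i\ge-i$ and the Cauchy--Schwarz inequality on its complement, we get
\[
\E|x_{iH}|^2\le|\cN|^{1/\beta}e^i\big(16^{-i}|x_0|^2+5C_1^2\big)+2^{-i}(1+|x_0|^2).
\]
Choose $i=i_*$ so that the coefficient of $|x_0|^2$ is at most $1/4$, and then choose $r$ large. This gives the first property of a safeguard with $L=i_*H$. The second holds because the gains are bounded.
\end{proof}

Finally, we show that any safeguard leads to small expected regret. To \emph{recover} means to apply the safeguard repeatedly, each time with fresh memory, until the state at the end of an application has norm at most $r$. Nothing is done if this already holds.

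\begin{algo}[Safeguarded learning]\label{alg:exp}
First recover. Then, for $j=1,2,\dots$:
\begin{enumerate}
\item Compute $K_j$ by Algorithm~\ref{alg:fqi} from the last probing transition of each earlier episode and the integer $j$.
\item Make $m$ probing steps as in Algorithm~\ref{alg:main}.
\item Repeat the following $j$ times: recover if $|x_t|>r_j:=r\exp(\log^2j)$, and then make one step with $u_t=K_jx_t$.
\item Recover.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:exp}
Suppose that Assumption~\ref{ass} holds, that $F_0$ is Gaussian (possibly degenerate), and that a safeguard for the system is given. Then, for all $T\ge2$, Algorithm~\ref{alg:exp} satisfies
\[
\E\cR_T\le C\sqrt T\log^4T,\qquad\E\sum_{t<T}c_t-TJ^*\le C\sqrt T\log^4T ,
\]
where $C$ depends on the system, the safeguard and $x_0$.
\end{theorem}
\begin{proof}
An application of the safeguard from $|x|>r$ reduces the expected squared norm by at least one half. Hence a recovery from $x$ ends almost surely, and the expected sum of $|z_t|^2$ during it is at most $C|x|^2$. Since $g_t\le C|z_t|^2$, the same bound holds for its expected gap.

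\emph{Step 1: estimation.} Every episode starts with $|x|\le r$. Lemma~\ref{lem:pe} therefore gives $\E[\psi^{(i)}\psi^{(i)\top}\mid\cG_i]\succeq\kappa I$. By Azuma's inequality, the matrix $\Lambda$ in episode $j$ satisfies $\Lambda\succeq\kappa jI$ except with probability $Ce^{-\kappa j}$.

Given $\cF_t$, each entry of $W_t$ is a centered quadratic polynomial in standard Gaussian variables with bounded coefficients, so it is uniformly sub-exponential. Bernstein's inequality for martingales \cite[Theorem 2.19]{Wai} states that a sum of at most $j$ such martingale differences exceeds $y$ in absolute value with probability at most $2\exp(-\kappa\min\{y^2/j,y\})$. We apply it to the entries of $\sum_{t\in\mathcal D}\psi_t\otimes W_t$ with $y=\sqrt j\log^2j$. By \eqref{eq:err}, there is an event $E_j'\in\cG_j$ of probability at least $1-C\exp(-\kappa\log^4j)$ on which
\[
\|\widehat\cQ(P)-\cQ(P)\|\le Cj^{-1/2}(\log^2j)(1+\|P\|)\qquad\text{for all }P .
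\]
Let $j$ exceed a suitable constant. Since $\|P^{(h)}\|\le j^{1/20}$, Lemma~\ref{lem:fqi} with $\cY=\R^n$ shows that on $E_j'$ the targets have norm at most $2\|P^*\|$ and the loop is not left early. A second application then gives
\begin{equation}\label{eq:Kgood}
\|K_j-K^*\|\le Cj^{-1/2}\log^2j\le a_0\qquad\text{on }E_j' .
\end{equation}

\emph{Step 2: the gap of one episode.} Condition on $\cG_j$. Let $y_1$ be the state after probing. Let $y_l'$ be the state at which the $l$th greedy step is made, and $y_{l+1}$ the state after it. Then $\|y_1\|_p\le C$, $|y_l'|\le r_j$ and $|y_l'|_*\le|y_l|_*+C$.

On $E_j'$, Lemma~\ref{lem:basic}(ii) gives $\|y_l\|_p+\|y_l'\|_p\le C$ for all $l$. By \eqref{eq:Kgood}, the greedy steps contribute at most $C\log^4j$ to the expected gap. The recoveries in step 3 contribute at most
\[
C\sum_{l\le j}\E\big[|y_l|^21_{\{|y_l|>r_j\}}\big]\le Cjr_j^{2-p}\le C .
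\]
Probing and the last recovery contribute at most $C$.

Whether or not $E_j'$ occurs, the bounds $\|K_j\|\le j^{1/20}$ and $|y_l'|\le r_j$ show that the conditional expected gap of the episode is at most $Cj^2r_j^2$. The sequence $j^2r_j^2\exp(-\kappa\log^4j)$ is bounded. Hence episode $j$ has expected gap at most $C\log^4(j+1)$ for every $j$.

Episode $j$ lasts at least $j$ steps, so at most $\sqrt{2T}+1$ episodes start before time $T$. Summing proves the first bound, and the second follows from \eqref{eq:regret}.
\end{proof}

Combining the last three theorems gives the threshold.

\begin{corollary}\label{cor:main}
Let $k\ge1$ and $q\ge2$, and consider Gaussian families with $k$ parameters whose members are all $q$-stabilizable.
\begin{enumerate}
\item[(i)] If $q\ge2k+2$, then every such family has a learner whose expected regret is $O(\sqrt T\log^4T)$ on every member.
\item[(ii)] If $q<2k+2$, then there is such a family, with $2k$ members, on which the worst-case expected regret of every learner is at least $e^{\kappa T}$ for all large $T$.
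\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Theorems~\ref{thm:safe} and~\ref{thm:exp}. Part (ii) follows from Theorem~\ref{thm:lower}, since $c_t\ge x_t^2$ in that family.
\end{proof}

For constant coefficients, a stable gain is $q$-stable for every $q$. Part (i) therefore applies to every known compact set of stabilizable pairs $(A,B)$.

\section{Conclusion}\label{sec:con}
We examined the stable initial policy that underlies most analyses of RL on the LQR. Under Assumption~\ref{ass}, fitted Q-iteration learns the optimal policy almost surely on one trajectory without it. For the expected cost, the assumption carries real information. In Gaussian families with $k$ parameters it can be replaced by stabilizability of the moment of order $2k+2$, and in general by no lower order.

Some questions remain open. Theorem~\ref{thm:as} is asymptotic, and we have not quantified the constants in Theorem~\ref{thm:exp}. A transient that is exponential in the dimension is known to be unavoidable in related settings \cite{CH}. Our safeguard uses the model class and a net whose size can be exponential in $k$, and we do not know whether an efficient or model-free method reaches the same threshold. Finally, the threshold is a worst case over families. A particular family may be learnable with fewer moments.

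\end{document}
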